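# Sound and Order-Independent Inference in Enhanced Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Enhanced and interval-based qualitative probabilistic networks (QPNs) attach strengths to influences in order to resolve trade-offs. The outcome of propagation in these networks depends on the order of evaluation. Kwisthout and Tel asked for order-independent operators, and for the border between tractable and intractable enhancements. We address both questions for binary variables and a single observation. We first show that the existing propagation is unsound: it can report a positive influence where the true influence is negative. We then give operators that work backward from the target. They are sound and order-independent, and take polynomial time on every graph. When the observed node is a root, they use a linear number of arithmetic operations. In that case they are also at least as informative as every sound method that uses only the intervals of the individual trails, and as every sound backward calculus whose signs are intervals and obey the unit laws. Finally, we classify exact sign inference for every set of rational intervals that includes the four ordinary signs. It is polynomial if no interval has its least absolute value strictly between 0 and 1. Otherwise it is coNP-hard, even with a constant gap.

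## 1 Introduction

A qualitative probabilistic network [17], or QPN, replaces the conditional probabilities of a probabilistic network by one sign per arc. Signs are easier to obtain from experts than numbers, and the effect of an observation can be traced through them in polynomial time [6]. The price is that two trails with opposite signs always give an ambiguous answer. To resolve such trade-offs, Renooij and Van der Gaag introduced *enhanced* networks, which distinguish strong from weak influences [12, 14], and *interval* networks, which bound each influence numerically [13]. In both, inference propagates signs forward from the observed node.

Kwisthout and Tel [10] placed these proposals in a common framework. The operators are not associative, and they proved that for interval networks it is NP-hard to decide whether some order of evaluation gives an informative result. They closed with two questions. Can the operators be redefined so that the order no longer matters? And which enhancements admit polynomial-time inference?

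We find a more serious obstacle than the order of evaluation. The operators were justified in [12, 13] on small network fragments, and on whole networks they give wrong answers. This fault is different from those found earlier in the message-passing procedure for ordinary signs [9] and in networks with non-binary variables [4]. It occurs with six binary nodes and without reversing any arc. It is shared by all forward operators that accept a label $[0,\beta]$ with $\beta>0$, keep positive influences positive, and resolve a non-degenerate trade-off between two trails of length two (Theorem 7).

Our main result is a calculus that removes both obstacles by propagating in the opposite direction. It is sound and order-independent, and its running time does not depend on the treewidth (Theorems 9 and 10). For an observed root, we characterise all sound methods in two natural classes and show that none improves on ours (Theorems 14 and 16). The calculus is related to Wright's path rule for linear models [18], to Dobrushin's unsigned bounds on influences [5], and to reverse-mode differentiation [7]. Its soundness proof switches arcs one at a time, as in the theory of path-specific effects [1].

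We answer the second question for *exact* inference, which asks for the sign that the network entails and so does not depend on a choice of operators (Theorem 20). The closest earlier results are by De Campos and Cozman [2, 3]. They proved hardness for semi-qualitative networks, in which nodes may carry complete numerical tables. Here the only information is one label per arc, taken from a fixed set.

In Section 2 we give the definitions. Section 3 shows that forward propagation is unsound, and Section 4 presents backward propagation. We compare it with other possible operators in Section 5, classify exact inference in Section 6, and conclude in Section 7.

## 2 Enhanced QPNs

All variables take the values 0 and 1. An *interval network* is a directed acyclic graph in which every arc $(U,V)$ has a *label* $L_{UV}$, a non-empty closed subinterval of $[-1,1]$. Endpoints are rational whenever complexity is discussed. The *unit intervals* $[0,1]$, $[-1,0]$, $[0,0]$ and $[-1,1]$ are the ordinary signs $+$, $-$, $0$ and $?$. For a cut-off $\alpha$, the enhanced signs are $++^j=[\alpha^j,1]$, $+^j=[0,\alpha^j]$, $+_?=[0,1]$ and their negatives. Arcs have index $j=1$.

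Sums and products of intervals are taken elementwise, so that $L\cdot(K+K')\subseteq L\cdot K+L\cdot K'$. The interval operators of [13] are $K\otimes_i K'=K\cdot K'$ and $K\oplus_i K'=(K+K')\cap[-1,1]$. A *relaxation scheme* [10] replaces the result of each operation by an interval that contains it. For instance, $R_{1/4}$ rounds outward to multiples of $\frac14$.

**Definition 1** *A* model *of a network gives each node $V$ a table $f_V(x)=\Pr(V=1\mid \text{parents}=x)$ such that changing a parent $U$ from 0 to 1, with the other parents fixed, always changes $f_V$ by a number in $L_{UV}$. A network is* consistent *if it has a model. The* influence *of $I$ on $Y$ in a model is*
$$\delta(I,Y)=\Pr(Y=1\mid I=1)-\Pr(Y=1\mid I=0).$$
*The* sharp interval *is the smallest closed interval that contains $\delta(I,Y)$ for all models. An inference method is* sound *if, on consistent networks, its outcome always contains the sharp interval.*

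If $I$ is a root, $\delta(I,Y)$ is obtained by fixing the value of $I$ and does not depend on its prior. For other $I$ we disregard models in which $I$ is constant. *Complementing* a node means exchanging its two values, which negates the labels of its arcs.

A *trail* is a simple path in the underlying undirected graph. It is *active* if no two of its arcs enter the same node. Thus the active trails that start at a root are the directed paths. The *sign* of an arc is the smallest unit interval containing its label, and the sign of a trail is the product of the signs of its arcs. Let $\sigma(U,W)$ be the smallest unit interval that contains the signs of all active trails between $U$ and $W$, with $\sigma(U,U)=+$. We use the soundness of ordinary QPNs in the following form.

**Theorem 2 ([17, 6])** *For binary variables, $\delta(I,Y)\in\sigma(I,Y)$ in every model.*

All values of $\sigma$ can be computed in polynomial time. Indeed, if $W$ follows $U$ in a topological order, the active trails from $U$ to $W$ are exactly the active trails from $U$ to a parent of $W$, extended by the arc into $W$.

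### 2.1 Consistent labels

For an interval $K=[p,q]$ we write
$$K^+=\max(p,0),\qquad K^-=\max(-q,0),\qquad \langle K\rangle=K^++K^-.$$
The point of $K$ nearest to zero is $K^+-K^-$, and $\langle K\rangle$ is its absolute value. We call $K_1,\dots,K_k$ *compatible* if $\sum_j\langle K_j\rangle\le1$.

**Lemma 3** *A node with incoming labels $L_1,\dots,L_k$ has a table if and only if these labels are compatible. Every such table has the form*
$$f(x)=\sum_j\big(L_j^+x_j+L_j^-(1-x_j)\big)+r(x),\qquad 0\le r(x)\le 1-\sum_j\langle L_j\rangle .$$

**Proof.** Fix $x$ and call the first sum $\ell(x)$. Flipping, one by one, the coordinates that contribute to $\ell(x)$ lowers $f$ by at least $\ell(x)$. Flipping instead the other coordinates with $\langle L_j\rangle>0$ raises $f$ by at least $\sum_j\langle L_j\rangle-\ell(x)$. Since $0\le f\le1$, both bounds on $r$ follow, and so does compatibility.

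Conversely, if $c_j\in L_j$ and $\sum_j|c_j|\le1$, then
$$f(x)=\tfrac12+\sum_j c_j\big(x_j-\tfrac12\big)\tag{1}$$
is a valid table. For compatible labels we can take $c_j=L_j^+-L_j^-$. □

A model is *additive* if all its tables have the form (1). In an additive model every marginal is $\frac12$. By linearity of expectation, the influence of a root on $Y$ is the sum, over the directed paths to $Y$, of the products of the coefficients.

## 3 Forward propagation

Let the observed node $I$ be a root. In forward propagation, as used in the construction of [10], $I$ receives the sign $[1,1]$. Every other node multiplies the sign of each parent by the label of the arc, and adds the results in some order. The following network will be our running example.

**Example 4** *Take $\alpha=\frac12$ and nodes $I,A,B,U,V,Y$. The arcs $(I,A)$, $(A,U)$, $(A,V)$ are strongly positive. The arcs $(I,B)$, $(U,Y)$, $(V,Y)$ are weakly positive, and $(B,U)$, $(B,V)$ are weakly negative. With the enhanced operators of [12], both $U$ and $V$ receive $++^2\oplus_e-^2=+_?$. Then $Y$ receives $+^1\oplus_e+^1=+_?$, so the influence of $I$ on $Y$ is declared positive. However, the tables*
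$$f_A=f_B=\tfrac12 I,\qquad f_U=f_V=\tfrac12(1+A-B),\qquad f_Y=\tfrac12\max(U,V)$$
*form a model. If $I=0$, then $f_U=\frac12$ and $Y=1$ with probability $\frac38$. If $I=1$, then $f_U$ equals $0,\frac12,1$ with probabilities $\frac14,\frac12,\frac14$, and $Y=1$ with probability $\frac5{16}$. Hence $\delta(I,Y)=-\frac1{16}$.*

The depth-first procedure of [12], with messages confined to active trails, gives the same wrong sign when it visits $A$ before $B$. Note that the signs of $U$ and $V$ are correct. They do not record that the observation also makes $U$ and $V$ correlated, and $Y$ responds to this correlation. The resulting error can be very large.

**Example 5** *Label $(I,A)$ with $[\frac12,\frac12]$. For $j=1,\dots,k$, label $(A,U_j)$ with $[\frac12,\frac12]$, $(I,U_j)$ with $[-\frac14,-\frac14]$, and $(U_j,Y)$ with $?$. The interval operators, with or without $R_{1/4}$, assign $[0,0]$ to $Y$ in every order. Now let $f_A=\frac12I$ and $f_{U_j}=\frac14+\frac12A-\frac14I$. Then $f_{U_j}=\frac14$ if $I=0$, and $f_{U_j}\in\{0,\frac12\}$ if $I=1$. Let $Y$ indicate that the mean of the $U_j$ differs from $\frac14$ by more than $\frac18$. Then $\delta(I,Y)\to1$ as $k\to\infty$, and with the opposite table for $Y$ it tends to $-1$.*

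We now show that a better choice of forward operators does not help.

**Definition 6** *A* forward calculus *has an arbitrary set of signs, each denoting an interval, and an initial sign for the observed root. It computes the sign of every other node by a fixed rule from the list of pairs (sign of a parent, label of its arc). It is* positive *if the rule returns a sign within $[0,1]$ whenever all these signs and labels lie within $[0,1]$.*

*A* trade-off diamond *is a network consisting of two trails $I\to A\to U$ and $I\to B\to U$. The labels of the first contain numbers $a,c$ and those of the second contain numbers $b,d$, in this order, such that $ac>0>bd$, $|a|<1$ and $|c|+|d|\le1$.*

The enhanced and the interval operators, with any fixed order of evaluation, are positive. For every $0<\alpha<1$ they resolve the trade-off diamond whose first trail has two strongly positive arcs and whose second trail has a weakly positive and a weakly negative arc.

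**Theorem 7** *Suppose that a positive forward calculus accepts a label $[0,\beta]$ with $\beta>0$, and gives $U$ a sign within $[0,1]$ in some trade-off diamond. Then it is unsound.*

**Proof.** Replace $U$ by copies $U_1,\dots,U_k$, and join each of them to a new node $Y$ by an arc labelled $[0,\beta]$. Each copy receives the sign of $U$, so $Y$ receives a sign within $[0,1]$.

To describe a model we may complement $A$ and $B$, and so assume $a,b,c>0>d$. Put $\theta=c+|d|/2$ and
$$f_A=1-a+aI,\qquad f_B=1-b+bI,\qquad f_{U_j}=cA+|d|(1-B).$$
Let $f_Y$ be $\beta(\sum_jU_j-k\theta)$, truncated to $[0,1]$. These tables respect all labels.

If $I=1$, then $A=B=1$, and the $U_j$ are independent with mean $c<\theta$. If $I=0$, then with probability $(1-a)b$ we have $A=1$ and $B=0$, and in that case the $U_j$ are independent with mean $c+|d|>\theta$. By the law of large numbers,
$$\limsup_{k\to\infty}\delta(I,Y)\le-(1-a)b<0. \qquad\square$$

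## 4 Backward propagation

### 4.1 The operators

We fix the target $Y$, and let the sign of a node describe its effect *on $Y$*. A sign is a triple $s=(K,P,N)$, where $K$ is a real interval and $P,N\ge0$. The numbers $P$ and $N$ record how much positive and negative influence the labels force. We define
$$\begin{aligned}
J(s)&=K\cap[\,2P-1,\;1-2N\,],\\
(K,P,N)\oplus_b(K',P',N')&=(K+K',\;P+P',\;N+N'),\\
L\otimes_b s&=\big(L\cdot J(s),\;L^+P+L^-N,\;L^+N+L^-P\big).
\end{aligned}$$
The algorithm is given in Figure 1. Since $\oplus_b$ is associative and commutative, its outcome does not depend on any choice of order.

```
procedure PropagateBackward(Network Q, Node Y):
    s[Y] ← ([1,1], 1, 0);
    for each node U ≠ Y, in reverse topological order
    do  s[U] ← ([0,0], 0, 0);
        for each child V of U
        do  s[U] ← s[U] ⊕b (L[U,V] ⊗b s[V]);
    return J(s[U]) for every node U.
```

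Fig. 1. The backward propagation algorithm

We write $J_U$, $P_U$ and $N_U$ for the values computed at $U$. They depend only on the subnetwork formed by $U$ and its descendants. Nodes without a directed path to $Y$ receive $[0,0]$ and contribute nothing, so we discard them in proofs about an observed root.

In the running example, the target $U$ gives $J_I=[0,1]$, so the trade-off at $U$ is resolved. The target $Y$ gives $J_A=[0,1]$, $J_B=[-\frac12,0]$ and $J_I=[-\frac14,1]$, which correctly contains $-\frac1{16}$.

### 4.2 Soundness proof

For a directed path $t$, let $K_t$ be the product of its labels. The empty path has $K_t=[1,1]$.

**Lemma 8** *In a consistent network, let $t$ range over the directed paths from $U$ to $Y$. Then:*

1. *$P_U=\sum_tK_t^+$ and $N_U=\sum_tK_t^-$.*
2. *$P_U+N_U\le1$, and if $U$ is a root then $2P_U-1\le\delta(U,Y)\le1-2N_U$ in every model.*
3. *$P_U-N_U\in J_U\subseteq\sum_tK_t$.*

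**Proof.** Part 1 follows by induction from the identities $(L\cdot K)^+=L^+K^++L^-K^-$ and $(L\cdot K)^-=L^+K^-+L^-K^+$.

For part 2, Lemma 3 lets us sample any model as follows. Each node $V$ independently selects at most one parent, selecting $W$ with probability $\langle L_{WV}\rangle$. If it selects $W$, it copies $W$ when $L_{WV}$ is positive and negates $W$ when $L_{WV}$ is negative. If it selects no parent, it takes the value 1 with probability $r(x)/(1-\sum_W\langle L_{WV}\rangle)$.

The selections trace a single path backward from $Y$. This path reaches $U$ along $t$ with probability $\langle K_t\rangle$, and these events are disjoint for distinct $t$. So the selections force $Y=U$ with probability $P_U$ and $Y=1-U$ with probability $N_U$, and $P_U+N_U\le1$. If $U$ is a root, the selections are independent of $U$, and therefore
$$\Pr(Y=1\mid U=1)\in[P_U,1-N_U],\qquad \Pr(Y=1\mid U=0)\in[N_U,1-P_U].$$
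Subtracting gives the bounds.

Part 3 is again an induction. For $U\ne Y$ we have
$$P_U-N_U=\sum_V(L_{UV}^+-L_{UV}^-)(P_V-N_V)\in\sum_VL_{UV}\cdot J_V .$$
This number also lies in $[2P_U-1,1-2N_U]$, because $P_U+N_U\le1$. Hence it lies in $J_U$. The inclusion $J_U\subseteq\sum_tK_t$ follows from $L\cdot(K+K')\subseteq L\cdot K+L\cdot K'$. □

**Theorem 9** *If $I$ is a root of a consistent network, then $\delta(I,Y)\in J_I$ in every model. The algorithm uses a number of arithmetic operations linear in the size of the graph, and runs in polynomial time.*

**Proof.** We use induction on the number of nodes. The case $I=Y$ is trivial. Otherwise, let $V_1,\dots,V_k$ be the children of $I$. By Lemma 8 it suffices to show that $\delta(I,Y)\in\sum_jL_{IV_j}\cdot J_{V_j}$.

In *experiment $j$*, for $0\le j\le k$, we sample the network using the value $I=1$ in the tables of $V_1,\dots,V_j$, and the value $I=0$ in the tables of the other children. Let $\pi_j$ be the resulting probability of $Y=1$. Then $\delta(I,Y)=\sum_j(\pi_j-\pi_{j-1})$.

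Experiments $j-1$ and $j$ differ only in the table of $V=V_j$. Fix a topological order, and let $w$ be the assignment to the nodes, other than $I$, that precede $V$. It has the same distribution in both experiments. Given $w$, the probabilities of $V=1$ in the two experiments differ by a number $d(w)\in L_{IV}$.

Substitute $w$, and the values used for $I$, into the tables of the nodes after $V$. The result is the same in both experiments, and it is a model of the subnetwork induced by $V$ and the later nodes. This subnetwork is smaller, has $V$ as a root, and contains all descendants of $V$. By induction, the influence $e(w)$ of $V$ on $Y$ in this model lies in $J_V$. As intervals are convex,
$$\pi_j-\pi_{j-1}=\mathbb E\,[\,d(w)\,e(w)\,]\in L_{IV}\cdot J_V .$$
Summing over $j$ completes the induction.

Each node and each arc costs a constant number of operations. Let $D$ be a common denominator of the labels, and $n$ the number of nodes. All numbers computed are multiples of $D^{-n}$ with absolute value at most $n$, so they have polynomial length. □

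The proof shows why the direction matters. The interval $J_V$ remains valid whatever values the earlier nodes take, so correlations among those nodes do no harm. A forward sign only describes an average over those values.

### 4.3 Arbitrary observed nodes

Now let $I$ be any node. Delete the arcs labelled $[0,0]$, and let $\mathcal A$ consist of $I$ and its ancestors. Compute the ordinary signs $\sigma(I,U)$. Next, form a network $Q'$ by deleting every arc that enters a node of $\mathcal A$, and run backward propagation on $Q'$. The outcome is
$$[-1,1]\;\cap\;\Big(J_I+\sum_{U\in\mathcal A\setminus\{I\}}\sigma(I,U)\cdot J_U\Big).\tag{2}$$

We use the finite case of Strassen's theorem [15]. It states that if $\mu_0,\mu_1$ are distributions on a finite preordered set, and $\mu_0(S)\le\mu_1(S)$ for every upward closed set $S$, then there are jointly distributed $X^0\sim\mu_0$ and $X^1\sim\mu_1$ with $X^0\preceq X^1$.

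**Theorem 10** *For any nodes $I,Y$ of a consistent network, the interval (2) contains the sharp interval, is contained in $\sigma(I,Y)$, and can be computed in polynomial time.*

**Proof.** For an assignment $x$ to $\mathcal A$, let $m(x)$ be the probability of $Y=1$ when the other nodes are sampled from their tables. Every $U\in\mathcal A$ is a root of $Q'$. By Theorem 9, changing $x_U$ from 0 to 1 therefore changes $m$ by a number in $J_U$.

Let $\mu_0$ and $\mu_1$ be the distributions of $\mathcal A\setminus\{I\}$ given $I=0$ and $I=1$. Write $x\preceq x'$ if $x'_U-x_U\in\sigma(I,U)$ for all $U$ in this set. None of these signs is $0$. The indicator of an upward closed set $S$ is increasing in the coordinates with sign $+$, decreasing in those with sign $-$, and independent of the others.

Add this indicator to the original network as a new node $W$, with an arc labelled $\sigma(I,U)$ from each $U\in\mathcal A\setminus\{I\}$ of sign $+$ or $-$. Every active trail between $I$ and $W$ then has sign $+$. Theorem 2 gives $\mu_0(S)\le\mu_1(S)$.

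Hence there is a coupling $X^0\preceq X^1$. Extend it by $X^0_I=0$ and $X^1_I=1$. Then $\delta(I,Y)=\mathbb E[m(X^1)-m(X^0)]$. Changing one coordinate at a time shows that $m(X^1)-m(X^0)$ always lies in (2), and so does its expectation.

An active trail from $I$ to $U\in\mathcal A$ stays within $\mathcal A$. Any directed path $t$ from $U$ to $Y$ in $Q'$ therefore extends it to an active trail, so $\sigma(I,U)\cdot K_t\subseteq\sigma(I,Y)$. With Lemma 8(3), this shows that (2) lies within $\sigma(I,Y)$. The time bound follows from Section 2 and Theorem 9. □

### 4.4 On the sharpness of the outcome

Call a network *unsaturated* if $\sum_U\max_{c\in L_{UV}}|c|\le1$ at every node $V$. Call $V$ a *trade-off node* if $\sigma(I,V)=\;?$.

**Theorem 11** *Let $I$ be a root of an unsaturated network in which no proper ancestor of $Y$ is a trade-off node. Then $J_I$ is the sharp interval.*

**Proof.** Delete the arcs labelled $[0,0]$, and complement every $V\neq Y$ with $\sigma(I,V)=-$. Complementing $V$ negates $J_V$ and exchanges $P_V$ and $N_V$, so $J_I$ is unchanged. Now every arc on a path from $I$ to $Y$ has a label within $[0,1]$, unless it enters $Y$.

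For the nodes on such paths, put $h_Y=1$ and $h_U=\sum_V\max_{c\in L_{UV}}c\,h_V$. Induction gives $\max J_U\le h_U$. Give each arc between these nodes its maximising coefficient, and every other arc any coefficient in its label. As the network is unsaturated, this defines an additive model, in which $\delta(I,Y)=h_I$. By Theorem 9, $h_I=\max J_I$. The lower endpoint is attained in the same way. □

This class contains graphs of arbitrary treewidth. It cannot be enlarged by much.

**Proposition 12** *Computing the sharp interval is NP-hard for unsaturated networks in which $I$ is a root and there are two trade-off nodes besides $Y$.*

**Proof.** We reduce from maximum cut in a graph with $m$ edges. Each vertex $v$ gives a node $X_v$, with an arc labelled $+$ from $I$. Each edge $e=uv$ gives a node $E_e$, with arcs labelled $[\frac12,\frac12]$ from $X_u$ and $X_v$. Two nodes $W_1,W_2$ each have an arc from every $E_e$ with the single value $\frac1{2m}$, and an arc from every $X_v$ with the single value $-\frac{\deg v}{4m}$. Both have an arc labelled $[0,\frac12]$ to $Y$.

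By Lemma 3, every model has $f_{E_e}=\frac12(X_u+X_v)$ and
$$f_{W_1}=f_{W_2}=\tfrac12+\tfrac1{2m}\sum_{e=uv}\Big(E_e-\tfrac12(X_u+X_v)\Big).$$
Given $X$, this quantity has mean $\frac12$ and variance $\mathrm{cut}(X)/(16m^2)$. Write $f_Y=g_0+g_1W_1+g_2W_2+g_3W_1W_2$, where $|g_3|\le\frac12$. Then
$$\delta(I,Y)=\frac{g_3}{16m^2}\Big(\mathbb E[\mathrm{cut}(X)\mid I=1]-\mathbb E[\mathrm{cut}(X)\mid I=0]\Big).$$
This is at most the size of a maximum cut divided by $32m^2$. Equality holds when $f_Y=\frac12W_1W_2$, with $X_v=I$ on one side of a maximum cut and $X_v=0$ on the other. □

## 5 Operator variants

We now ask whether other operators could do better. Throughout this section the observed node is a root. For compatible intervals $K_1,\dots,K_k\subseteq[-1,1]$, define
$$\boxplus(K_1,\dots,K_k)=\Big(\sum_jK_j\Big)\cap\Big[\,2\sum_jK_j^+-1,\;\;1-2\sum_jK_j^-\Big].$$
The *fan* on these intervals is the network with trails $I\to A_j\to Y$, where $(I,A_j)$ has label $[1,1]$ and $(A_j,Y)$ has label $K_j$.

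**Lemma 13** *The sharp interval of the fan is $\boxplus(K_1,\dots,K_k)$. Each of its endpoints has the form $\sum_jc_j$, with $c_j\in K_j$ and $\sum_j|c_j|\le1$.*

**Proof.** The sharp interval lies within $\boxplus(K_1,\dots,K_k)$ by Lemma 8 and Theorem 9. Let $q_j=\max K_j$, $\nu=\sum_jK_j^-$ and $s=\sum_{q_j\ge0}q_j$. The upper endpoint is then $\min(s,1-\nu)-\nu$.

Take $c_j=q_j$ when $q_j<0$. For the other indices, choose $c_j\in[K_j^+,q_j]$ with total $\min(s,1-\nu)$. This is possible because compatibility gives $\sum_jK_j^+\le1-\nu$. Then $\sum_j|c_j|\le1$, and the additive model with these coefficients attains the upper endpoint. The lower endpoint is symmetric. □

As an illustration, the variable gadget of [10] adds $[\frac12,1]$, $[-\frac12,\frac12]$ and $[-1,-\frac12]$. Depending on the order it obtains $[-1,\frac12]$, $[-\frac12,1]$ or $[-1,1]$, and this choice drives the NP-hardness proof. The operator $\boxplus$ gives $[0,0]$.

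### 5.1 Trail-based methods

The traditional description of a net influence is to multiply along each trail and then combine the trails. We call a method on interval networks *trail-based* if its outcome depends only on the multiset of the intervals $K_t$, where $t$ ranges over the directed paths from $I$ to $Y$. Its running time is not restricted.

**Theorem 14** *A trail-based method is sound if and only if, on consistent networks, its outcome always contains $\boxplus_tK_t$. In that case its outcome always contains $J_I$.*

**Proof.** By Lemma 8, the $K_t$ are compatible and $J_I\subseteq\boxplus_tK_t$. With Theorem 9, this gives sufficiency and the last statement. Conversely, the fan on the $K_t$ is consistent and has the same multiset as the given network. By Lemma 13, a sound outcome for this multiset contains $\boxplus_tK_t$. □

**Corollary 15** *In a consistent network, multiply the labels along each directed path from $I$ to $Y$ with $\otimes_i$, and add the results with $\oplus_i$. For every order, bracketing and relaxation scheme, the outcome contains $J_I$.*

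**Proof.** Write an endpoint of $\boxplus_tK_t$ as $\sum_tc_t$, as in Lemma 13. Every partial sum of the $c_t$ lies in $[-1,1]$. By induction it therefore lies in the corresponding intermediate result. Thus the outcome contains both endpoints of $\boxplus_tK_t$. □

So one backward pass is at least as informative as trying every order on a possibly exponential number of trails and intersecting all the results.

### 5.2 Backward calculi

A *backward interval calculus* consists of a set $\Gamma$ of intervals, serving as both labels and signs, and two operators with values in $\Gamma$. The operator $\otimes$ is binary. The operator $\oplus$ acts on non-empty lists and may depend on their order. We require only the *unit laws*: $[1,1]\in\Gamma$ is a two-sided unit of $\otimes$, and $\oplus$ is the identity on lists of length one. The target receives $[1,1]$. Each of its ancestors $U$ receives the $\oplus$ of the terms $L_{UV}\otimes\mathrm{sign}(V)$, taken over the children $V$ that lead to $Y$.

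**Theorem 16** *A backward interval calculus is sound if and only if*
$$L\otimes K\supseteq L\cdot K\qquad\text{and}\qquad\oplus(K_1,\dots,K_k)\supseteq\boxplus(K_1,\dots,K_k)$$
*for all $L,K\in\Gamma$ and all compatible lists over $\Gamma$. In that case its outcome on a consistent network always contains $J_I$.*

**Proof.** On the chain $I\to A\to Y$ with labels $L,K$, the outcome is $L\otimes K$ and the sharp interval is $L\cdot K$. On a fan, the outcome is $\oplus(K_1,\dots,K_k)$. With Lemma 13, this shows that both conditions are necessary.

Now assume the conditions. We show by induction that the sign of each $U$ contains $J_U$; soundness then follows from Theorem 9. For a child $V$, put
$$K_V=L_{UV}\otimes\mathrm{sign}(V),\qquad P'_V=L_{UV}^+P_V+L_{UV}^-N_V,\qquad N'_V=L_{UV}^+N_V+L_{UV}^-P_V .$$
Then $K_V\supseteq L_{UV}\cdot J_V$, and by Lemma 8(3) this interval contains $P'_V-N'_V$. Hence $K_V^+\le P'_V$ and $K_V^-\le N'_V$. Summing gives $\sum_VK_V^+\le P_U$ and $\sum_VK_V^-\le N_U$. It follows that the $K_V$ are compatible and that $J_U\subseteq\boxplus_VK_V\subseteq\mathrm{sign}(U)$. □

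Theorems 14 and 16 do not cover methods that exploit further structure of the graph. For example, when one node lies on every path from $I$ to $Y$, treating the two halves separately can give a narrower interval.

### 5.3 Associative operators on intervals

Our signs are triples, and one might prefer an associative binary operator on plain intervals. Loss of associativity is a familiar problem in qualitative arithmetic [16]. Under mild assumptions it is unavoidable here, even with infinitely many signs: no influence other than $[1,1]$ could outweigh a weak opposing one.

**Theorem 17** *Let $\Gamma$ contain the unit intervals. Let $\oplus$ be an associative and commutative operator on $\Gamma\cup\{\emptyset\}$ that is monotone under inclusion. Suppose that $[0,1]\oplus[0,1]=[0,1]$, and that $K\oplus K'\supseteq\boxplus(K,K')$ for compatible $K,K'$. Then $K\oplus K'\not\subseteq[0,1]$ whenever $K,K'\in\Gamma$, $K\ne[1,1]$, $0\in K'$ and $\min K'<0$.*

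**Proof.** Suppose that $K\oplus K'\subseteq[0,1]$, and let $M=K'\oplus[0,1]$. Then $M=[-t,1]$ for some $t>0$, and $K\oplus M\subseteq[0,1]$. Put $M_0=[0,1]$ and $M_{n+1}=M\oplus M_n$. We have $M_n\supseteq[\max(-1,-nt),1]$, so there is an $n$ with $M_{n+1}=[-1,1]$ and $\min M_n>-1$. For this $n$,
$$H:=K\oplus[-1,1]=(K\oplus M)\oplus M_n\subseteq[0,1]\oplus M_n=M_n .$$

For any interval $X$, the lower endpoint of $\boxplus(X,[-1,1])$ is $2X^+-1$. So $H$ is non-empty, and $h=\min H$ satisfies $-1<h\le2K^+-1<1$. Associativity gives $H\oplus[-1,1]=H$, and hence $h\le2\max(h,0)-1$. No $h$ strictly between $-1$ and $1$ satisfies this inequality. □

## 6 Complexity of exact inference

### 6.1 Problem definition

A sound calculus may miss a sign that the network entails. To see for which enhancements this can be avoided, we fix a set $\Gamma$ of rational intervals that contains the unit intervals, and consider the following problem.

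**SIGN($\Gamma$)**

**Instance:** A consistent network with labels in $\Gamma$, and nodes $I$ and $Y$.

**Question:** Is $\delta(I,Y)\ge0$ in every model?

We call a label $L$ *strong* if $0<\langle L\rangle<1$. We will show that a single strong label makes the problem hard, and that without one it is easy.

### 6.2 Construction for the hardness proof

Let $L\in\Gamma$ be strong, and put $p=\langle L\rangle$ and $\beta=1-p$. A consistent network with an input root $I$ and an output $Z$ is a *$\rho$-channel* if two conditions hold:

- every model has $|\delta(I,Z)|\le\rho$;
- some model has $\Pr(Z=1\mid I=0)=0$ and $\Pr(Z=1\mid I=1)=\rho$.

In the *basic channel*, $Z$ has an arc labelled $+$ from $I$ and an arc labelled $L$ from a private root $D$. Lemma 3 gives $0\le\delta(I,Z)\le\beta$. For the second condition, take $f_Z=L^+D+L^-(1-D)+\beta I$, and fix $D$ so that the first two terms vanish. This is therefore a $\beta$-channel.

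Influences multiply when channels are placed in series, so a $\rho$-channel followed by a $\rho'$-channel is a $\rho\rho'$-channel. To place $n$ copies of a $\rho$-channel in parallel, we identify their inputs and join their outputs to a new node by arcs labelled $?$. Given $I$, the $n$ outputs are independent. Their distributions for $I=0$ and $I=1$ can thus be coupled to agree with probability at least $(1-\rho)^n$. The result is a $(1-(1-\rho)^n)$-channel, with the second condition met by a disjunction.

Now let $\varphi$ be a formula in conjunctive normal form with $k$ clauses, none containing both a variable and its negation. Let $\mathrm{opt}$ be the largest number of clauses that one assignment satisfies. For $r\ge1$, put $\varepsilon=\beta^r$ and build a network $Q_\varphi$ as follows.

- For each clause $j$, a series of $r$ basic channels leads from $I$ to a node $C_j$.
- For each variable $x$ there is a node $V_x$. It has an arc from $C_j$ labelled $+$ if clause $j$ contains $x$, and labelled $-$ if clause $j$ contains $\neg x$.
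- The output $Z$ has an arc labelled $?$ from every $V_x$.

**Lemma 18** *$Q_\varphi$ is a $\rho$-channel for $\rho=1-(1-\varepsilon)^{\mathrm{opt}}$.*

**Proof.** Let $\tau$ be an optimal assignment. Use the models of the basic channels given above, so that $C_j=1$ with probability $\varepsilon I$. If $\tau(x)=1$, let $V_x$ be the disjunction of its positive parents. If $\tau(x)=0$, let $V_x$ be the negated disjunction of its negative parents. Let $Z=1$ when $V_x=\tau(x)$ for some $x$. Then $Z=1$ exactly when $C_j=1$ for some clause $j$ that $\tau$ satisfies. This gives the second condition.

For the first condition, consider any model. Comparing a table with a uniform random threshold expresses it as a mixture of Boolean functions with the same monotonicity. We may therefore assume that the $V_x$ and $Z$ are deterministic.

Given $I$, the $C_j$ are independent. So $\delta(I,Z)$ is affine in each of the pairs $(\Pr(C_j=1\mid I=0),\Pr(C_j=1\mid I=1))$. Each pair lies in the convex hull of
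$$(0,0),\quad(0,\varepsilon),\quad(1-\varepsilon,1),\quad(1,1),$$
so we may assume that it is one of these points. Put $c_j=0$ for the first two points and $c_j=1$ for the last two. Let $v$ and $z$ be the values that $(V_x)_x$ and $Z$ take when $C=c$.

If $I=1$, then $C$ differs from $c$ only by independent changes from 0 to 1, each of probability at most $\varepsilon$. A node with $v_x=0$ can change only if one of its positive parents changes. A node with $v_x=1$ can change only if one of its negative parents changes. In both cases, the clause of that parent is satisfied by the assignment $1-v$. There are at most $\mathrm{opt}$ such clauses, so $\Pr(Z\ne z\mid I=1)\le\rho$.

If $I=0$, all changes are from 1 to 0, and the same argument with the assignment $v$ gives $\Pr(Z\ne z\mid I=0)\le\rho$. Up to sign, $\delta(I,Z)$ is the difference of these two probabilities. Hence $|\delta(I,Z)|\le\rho$. □

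By Håstad's theorem [8], it is NP-hard to distinguish satisfiable 3-CNF formulas from those with $\mathrm{opt}\le0.9k$. We widen this gap by series and parallel composition, following Moore and Shannon [11].

**Lemma 19** *Fix $\eta>0$. From $\varphi$ one can construct in polynomial time a $\rho'$-channel with labels in $\Gamma$ and at most two parents per node, such that $\rho'\ge1-\eta$ if $\varphi$ is satisfiable, and $\rho'\le\eta$ if $\mathrm{opt}\le0.9k$.*

**Proof.** Take the least $r$ for which $y=k\beta^r\le\frac1{10}$. Then $y>\beta/10$. By Lemma 18, $\rho\ge y-y^2/2\ge0.95y$ in the first case, and $\rho\le0.9y$ in the second.

Place $t$ copies of $Q_\varphi$ in series, and $n=\lceil(0.92y)^{-t}\rceil$ copies of the result in parallel. This gives $\rho'=1-(1-\rho^t)^n$. In the first case $\rho'\ge1-\exp(-(95/92)^t)$, and in the second $\rho'\le n\rho^t\le2(90/92)^t$. So a constant $t$ suffices, and $n$ is then bounded by a constant.

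Every node with more than two parents has only unit labels on its incoming arcs. If its parents are $U_1,\dots,U_m$, replace it by a chain $W_1\to\dots\to W_m$ of arcs labelled $+$, ending in the node itself, and give the arc $(U_j,W_j)$ the old label of $U_j$. Any model of the chain induces a table for $W_m$ that respects the old labels, so the upper bounds remain valid. The tables that attain these bounds are disjunctions or conjunctions of possibly negated parents, and the chain can compute them. □

### 6.3 The dichotomy

**Theorem 20** *Let $\Gamma$ be a set of rational intervals that contains the unit intervals.*

1. *If $\Gamma$ has no strong label, then SIGN($\Gamma$) is in P.*
2. *If $\Gamma$ has a strong label, then SIGN($\Gamma$) is coNP-hard. Moreover, for some constant $\gamma>0$ it is NP-hard to distinguish networks with $\delta(I,Y)\le-\gamma$ in some model from networks with $\delta(I,Y)\ge\gamma$ in every model. This holds even if $I$ is a root and every node has at most two parents.*

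**Proof.** For part 1, every label either contains 0 or is *rigid*, that is, equal to $[1,1]$ or $[-1,-1]$. By Lemma 3, a node with a rigid incoming arc equals that parent or its negation. We delete its other incoming arcs, which does not change the set of possible distributions. We claim that the answer is now yes if and only if $\sigma(I,Y)\subseteq[0,1]$, which can be tested in polynomial time.

One direction is Theorem 2. For the other, take an active trail with sign $-$ or $?$, and choose non-zero coefficients from its labels with a negative product. Give the remaining rigid arcs their forced coefficients, and all other arcs the coefficient 0. Each node has at most one incoming arc with a non-zero coefficient, so this defines an additive model. It is a forest of symmetric binary channels with uniform marginals, and such a channel has the same coefficient in both directions. Hence $\delta(I,Y)$ is the product along the trail, which is negative.

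For part 2, choose an even $\ell$ with $p^\ell\le\beta/2$, and put $\gamma=p^\ell/2$. Then $\beta\ge4\gamma$ and $\gamma\le\frac14$. Take the channel of Lemma 19 for $\eta=\gamma$, with input $I$ and output $Z$. Add a new chain $I\to T_1\to\dots\to T_\ell=Y$ with all labels equal to $L$, and an arc $(Z,Y)$ labelled $?$.

Given $I$, the nodes $T_{\ell-1}$ and $Z$ are independent. Changing their distributions one at a time gives, in every model,
$$\delta(I,Y)=c\,\delta(I,T_{\ell-1})+c'\,\delta(I,Z)\qquad\text{for some }c\in L,\ |c'|\le1 .$$
The first term is a product of $\ell$ members of $L$, so it is at least $p^\ell=2\gamma$. If $\mathrm{opt}\le0.9k$, then $|\delta(I,Z)|\le\gamma$, and every model has $\delta(I,Y)\ge\gamma$.

If $\varphi$ is satisfiable, take a model of the channel with $\delta(I,Z)\ge1-\gamma$. Give the new nodes tables of the form (1), with coefficient $L^+-L^-$ along the chain and $-\beta$ on $(Z,Y)$. This is allowed because $p+\beta=1$. Then
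$$\delta(I,Y)\le2\gamma-\beta(1-\gamma)\le2\gamma-3\gamma=-\gamma.\qquad\square$$

Part 2 applies to the enhanced signs, with $+_?$ and $-_?$ allowed as labels, for every rational cut-off $0<\alpha<1$. It also applies to the intervals of $R_{1/4}$. In part 1, once the arcs overridden by rigid ones are removed, the network entails no sign beyond the ordinary ones. So every set of labels that resolves any further trade-off makes exact inference coNP-hard.

## 7 Conclusion

We have studied inference in enhanced QPNs with binary variables and one observation. Forward propagation of resolved trade-offs is unsound, because the sign of a node does not record its correlation with other nodes. This does not affect the hardness theorem of [10], which concerns the outcomes that the operators can produce. It does mean that an informative outcome need not be a correct one. Backward propagation is sound and order-independent, and runs in polynomial time without any restriction on the graph. For an observed root, no sound trail-based method and no sound backward interval calculus is more informative. Unless P = NP, no polynomial-time method derives exactly the entailed signs once a single strong label is added to the ordinary ones.

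Three questions remain open. We have proved soundness, but not optimality, when the observed node has ancestors. We have not treated multiple observations, where conditioning can change the strengths of the arcs. Finally, Theorem 11 and Proposition 12 leave open the complexity of sharp intervals in unsaturated networks with exactly one trade-off node besides the target.
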